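\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\PP{\mathsf{P}}
\def\EE{\mathsf{E}}
\def\RR{\mathbb{R}}
\newenvironment{proof}{\par\noindent\textit{Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{On the weak and weak-strong topologies in absorbing Markov decision processes with degenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}. In this note, we ask which weakly continuous absorbing Markov decision processes have equal weak and weak-strong topologies on their space of occupation measures. We consider killed systems $X_{n+1}=T(X_n)+b(A_{n+1})+\sigma(A_{n+1})\xi_{n+1}$ in $\RR^d$, where the matrix $\sigma$ may degenerate. The action space is compact, the data are continuous, $T$ is nonsingular, and the noise and the starting distribution have densities. If the model is uniformly absorbing and the range of $(b,\sigma)$ is subanalytic, then the two topologies coincide exactly when $\sigma\sigma^\top$ is uniformly comparable with nonnegative combinations of finitely many fixed matrices $vv^\top$, and $b$ differs from a point of a fixed finite set by a bounded multiple of the noise. Under the same assumptions, this condition is necessary and sufficient for every bounded measurable state cost to admit an optimal strategy. It is strictly weaker than setwise continuity. The proof uses resolution of singularities to show that, when it fails, the controller can exploit a planar Nikodym set.

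\bigskip

\section{Introduction}
In this note we compare two topologies on the occupation measures of an absorbing Markov decision process (MDP) whose transition kernel is weakly, but in general not setwise, continuous.

An MDP model is absorbing if every strategy leads to the cemetery in finite expected time, and uniformly absorbing \cite{FeinbergPiunovskiy:2019} if this time is uniformly integrable over the strategies. The total cost of a strategy is the integral of the cost function against its occupation measure. The weak topology (w-topology) makes this integral continuous for bounded continuous costs. The weak-strong topology (ws-topology) does so also for costs that are only measurable in the state. Following Sch\"al \cite{Schal:1975}, one usually takes a compact action space and works with the first topology under weak continuity of the kernel, called Condition (W), and with the second under setwise continuity in the action, called Condition (S). In both settings, compactness of the space of occupation measures is equivalent to uniform absorption, see \cite{Dufour:2023,Dufour:2024} and also \cite{PiunovskiyZhang:2023}.

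Zhang and Zheng \cite[Proposition 3.1]{ZhangZheng:2024} proved that, in an absorbing model satisfying Condition (S), the two topologies have the same convergent sequences of occupation measures. As the w-topology is metrizable, they are then equal. An earlier result of this kind, for strategic measures, is due to Nowak \cite{Nowak:1988}. Zhang and Zheng also showed that Condition (W) does not suffice, using a model in which the action determines the next state \cite[Example 3.1]{ZhangZheng:2024}. Many familiar models lie between these two cases. For instance, the gambling model $X_{n+1}=X_n+A_{n+1}\xi_{n+1}$ with Gaussian $\xi_{n+1}$ violates Condition (S) as soon as the stake can be reduced continuously to zero. This suggests the following question: \emph{how may the noise degenerate, as the action varies, without separating the two topologies?}

We answer it for systems
\[
X_{n+1}=T(X_n)+b(A_{n+1})+\sigma(A_{n+1})\xi_{n+1}
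\]
in $\RR^d$ with killing, where the noise and the starting distribution have densities and the remaining data are as in Definition \ref{DefAffine}. There are two contributions. First, we introduce an explicit matrix inequality, Condition (F), which for these systems is strictly weaker than Condition (S). Under it, the two topologies coincide whenever the model is absorbing (Theorem \ref{ThmSuff}). Second, and mainly, we prove that Condition (F) is also necessary if the model is uniformly absorbing and the range of $(b,\sigma)$ is subanalytic, as it is for polynomial coefficients on a cube (Theorem \ref{ThmMain}). In that case, if Condition (F) fails, then some bounded measurable cost has no optimal strategy. The dimensions of the state, the action and the noise are arbitrary, and the criterion does not depend on $T$ or on the two densities. For example, a discounted system whose actuators have separate random gains always passes the test, whereas with one common gain it passes only if the actuators are parallel (Example \ref{ExGain}).

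The proofs borrow from the differentiation theory of integrals. For sufficiency, we iterate one-dimensional maximal functions, as in \cite{JMZ:1935}, and then apply Lusin's theorem. Yu \cite{Yu:2019} used Lusin's theorem in a similar way for MDPs, with a majorizing measure in the place of our maximal inequality. For necessity, we use the set of Nikodym \cite{Nikodym:1927} and averaging over translations, a device familiar from \cite{Stein:1961}. The step that joins the two parts is Proposition \ref{PropDich}: a subanalytic family that violates Condition (F) can be rescaled and projected to a pencil of lines in the plane. The closest results that we know concern maximal operators over off-centre balls \cite{NagelStein:1984}, over families of planar rectangles \cite{Bateman:2009,Gauvan:2022}, and over analytic families of planar curves \cite{ChenGuo:2024}. In the last work, Chen and Guo also use resolution of singularities, and obtain an alternative between maximal estimates and Nikodym sets. We have not found in the literature a classification of subanalytic families of possibly degenerate ellipsoids in $\RR^d$, which is what is needed here, see Remark \ref{RemMax}.

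Section \ref{SecModel} introduces the model and the conditions. Section \ref{SecMain} contains the results, their proofs and three examples, and Section \ref{SecConc} concludes.

\section{Model description and definitions}\label{SecModel}

Consider an MDP model $\{{\bf X},{\bf A},p\}$ with Borel state and action spaces, where ${\bf X}={\bf Y}\cup\{\Delta\}$, the cemetery $\Delta$ is isolated, and $p(\{\Delta\}|\Delta,a)\equiv1$. An initial state $x_0$ is fixed. Let $\Pi$ be the set of all randomized history-dependent strategies. For $\pi\in\Pi$, let $\PP^\pi$ be the strategic measure, that is, the law of $(X_0,A_1,X_1,\dots)$, where $A_{n+1}$ is the action taken at $X_n$. Put $\tau:=\inf\{n\ge0:X_n=\Delta\}$.

\begin{definition}
The model is absorbing if $\EE^\pi[\tau]<\infty$ for all $\pi\in\Pi$, and uniformly absorbing if moreover $\sup_{\pi}\EE^\pi[(\tau-n)^+]\to0$ as $n\to\infty$. The occupation measure of $\pi$ is $\eta^\pi:=\sum_{n\ge0}\gamma_n^\pi$, where $\gamma^\pi_n$ is the restriction to ${\bf Y}\times{\bf A}$ of the law of $(X_n,A_{n+1})$ under $\PP^\pi$.
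\end{definition}

Let ${\cal D}:=\{\eta^\pi:\pi\in\Pi\}$, and let ${\cal D}|_{\bf Y}$ be the set of marginals of these measures on ${\bf Y}$. In an absorbing model, a strategy is optimal for a bounded measurable cost $c$ if it minimizes $\int c\,d\eta^\pi$ over $\Pi$.

A Carath\'eodory function on ${\bf Y}\times{\bf A}$ is a measurable function that is continuous in the action. On finite measures, the w-, ws- and s-topologies are generated by the mappings $\eta\mapsto\int g\,d\eta$ with $g$ bounded and, respectively, continuous, Carath\'eodory and measurable. The w-topology is metrizable.

\medskip
\par\noindent\textbf{Condition (W)} \textit{${\bf A}$ is compact, and $(x,a)\mapsto p(\cdot|x,a)$ is continuous in the w-topology.}

\medskip
\par\noindent\textbf{Condition (S)} \textit{${\bf A}$ is compact, and $a\mapsto p(\cdot|x,a)$ is continuous in the s-topology for each $x$.}
\medskip

We use two known facts about MDPs.
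\begin{itemize}
\item[(K1)] Under Condition (W), the set of strategic measures is w-compact \cite[Theorem 5.6]{Schal:1975}. Hence every sequence of strategies has a subsequence $\{\pi_k\}$ such that, for some $\pi\in\Pi$, $\gamma_n^{\pi_k}\to\gamma_n^\pi$ weakly for all $n$. If the model is uniformly absorbing, summing over $n$ shows that ${\cal D}$ is w-compact.
\item[(K2)] In an absorbing model, if $\eta,\eta'\in{\cal D}$ and $\eta'\le\eta$, then $\eta'=\eta$ \cite[Lemma 2.5]{Dufour:2024}.
\end{itemize}

We now specify the class of models. The Lebesgue measure of a set $E$ is denoted by $|E|$, and the words ``null'' and ``almost every'' refer to it.

\begin{definition}\label{DefAffine}
An affine-noise model has ${\bf Y}=\{x_0\}\cup\RR^d$, with $x_0$ isolated, and a compact metrizable action space ${\bf A}$. Its data are
\begin{itemize}
\item an absolutely continuous probability measure $\nu$ on $\RR^d$, and a random vector $\xi$ in $\RR^m$ with a density $\rho$;
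\item a continuous mapping $T:\RR^d\to\RR^d$ that is nonsingular, i.e., preimages of null sets are null;
\item continuous mappings $b:{\bf A}\to\RR^d$, $\sigma:{\bf A}\to\RR^{d\times m}$ and $\beta:\RR^d\times{\bf A}\to(0,1]$.
\end{itemize}
With $q_a$ denoting the law of $b(a)+\sigma(a)\xi$, the kernel is given, for $x\in\RR^d$ and Borel $E\subseteq\RR^d$, by
\[
p(E|x_0,a)=\nu(E),\qquad p(E|x,a)=\beta(x,a)\,q_a(E-T(x)),\qquad p(\{\Delta\}|x,a)=1-\beta(x,a).
\]
The model is called subanalytic if the compact set $\Theta:=\{(b(a),\sigma(a)):a\in{\bf A}\}$ is subanalytic.
\end{definition}

The state $x_0$ only serves to start the system with the distribution $\nu$. Every affine-noise model satisfies Condition (W), by dominated convergence. It is uniformly absorbing if $\sup\beta<1$, and a constant $\beta<1$ gives the discounted problem. For subanalytic sets we refer to \cite{BM:1988}. The model is subanalytic, for example, if ${\bf A}$ is a compact semialgebraic set and $b,\sigma$ are either semialgebraic or real analytic in a neighbourhood of ${\bf A}$.

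For symmetric matrices, $Q\preceq Q'$ means that $Q'-Q$ is positive semidefinite.

\medskip
\par\noindent\textbf{Condition (F)} \textit{There are finite sets $Z,V\subset\RR^d$ and a constant $C\ge1$ with the following property. For each $a\in{\bf A}$, there are $z\in Z$ and a matrix $Q=\sum_{v\in V}\lambda_v vv^\top$, with all $\lambda_v\ge0$, such that}
\begin{equation}\label{EqF}
Q\preceq\sigma(a)\sigma(a)^\top,\qquad \sigma(a)\sigma(a)^\top+(b(a)-z)(b(a)-z)^\top\preceq CQ .
\end{equation}

Thus, up to constants, the action only tunes the intensities of the noise along finitely many fixed directions, and moves the centre away from $Z$ no further than the noise reaches. To describe the opposite situation, put
\[
M(a):=\begin{pmatrix}\sigma(a)&b(a)\\0&1\end{pmatrix}\in\RR^{(d+1)\times(m+1)},\qquad\mbox{so that}\qquad M(a)\binom{\xi}{1}=\binom{b(a)+\sigma(a)\xi}{1}.
\]

\par\noindent\textbf{Condition (N)} \textit{There is a nonzero row vector $\omega\in\RR^{m+1}$ such that, for each integer $j\ge1$, there are a matrix $L_j\in\RR^{2\times(d+1)}$ and actions $a_j(t)$, $t\in[-j,j]$, satisfying}
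\begin{equation}\label{EqN}
\left\|L_jM(a_j(t))-\binom{\omega}{t\omega}\right\|\le\frac1j\qquad\forall~t\in[-j,j].
\end{equation}

This says that, in suitable planar affine images of the state space, the controller can make a nonzero step almost along a line of any prescribed slope $t$. The deterministic choice of the next state, as in \cite[Example 3.1]{ZhangZheng:2024}, corresponds to $\omega=(0,\dots,0,1)$.

\begin{remark}\label{RemAff}
Let ${\rm Aff}(a):=b(a)+\sigma(a)\RR^m$. Under Condition (F), each ${\rm Aff}(a)$ is a point of $Z$ plus the span of a subset of $V$, so there are only finitely many of these subspaces. Under Condition (S), ${\rm Aff}(a)$ is locally constant. Indeed, for $a'$ near $a$ we then have $q_{a'}({\rm Aff}(a))>0$. This forces ${\rm Aff}(a')\subseteq{\rm Aff}(a)$ because $\xi$ has a density, and equality follows from the lower semicontinuity of the rank. In turn, local constancy gives (\ref{EqF}) near $a$, with $z=b(a)$ and $Q=\frac12\sigma(a)\sigma(a)^\top$. By compactness, Condition (S) implies Condition (F).
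\end{remark}

\section{Main results}\label{SecMain}

\subsection{Statements}

Throughout this section, the model is an affine-noise model. We treat Condition (F) first, then Condition (N), and finally show that a subanalytic model satisfies one of them.

\begin{lemma}\label{LemMax}
Suppose that Condition (F) holds. For each $\varepsilon>0$, there is $K_\varepsilon<\infty$ such that, for every Borel set $E\subseteq\RR^d$, there is a Borel set $E'$ with
\[
|E'|\le K_\varepsilon|E|\qquad\mbox{and}\qquad q_a(E-y)\le\varepsilon\quad\forall~y\notin E',~a\in{\bf A}.
\]
\end{lemma}

\begin{proof}
For $v\in V$ and a Borel function $g\ge0$, put
\[
H_vg(y):=\max\left\{g(y),~\sup_{r>0}\frac1{2r}\int_{-r}^rg(y+sv)\,ds\right\}.
\]
This is a Borel function, since rational $r$ suffice. By the one-dimensional Hardy--Littlewood theorem and Fubini's theorem, $H_v$ is bounded on $L^p(\RR^d)$ for each $p>1$. So is the composition $H$ of all the $H_v$, $v\in V$, in a fixed order.

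Let $N_\Sigma$ be the centred Gaussian law with covariance $\Sigma$. Fix $a$, take $z$ and $Q$ from (\ref{EqF}), and put $\Sigma:=\sigma(a)\sigma(a)^\top$. Since $Q\preceq\Sigma\preceq CQ$, these matrices have the same range, and comparing densities on it gives $N_\Sigma\le C^{d/2}N_{CQ}$. The law $N_{CQ}$ is the convolution of the laws $N_{C\lambda_vvv^\top}$. Each of them is $\delta_0$ or a mixture of uniform laws on segments $[-rv,rv]$. Therefore,
\begin{equation}\label{EqGauss}
\int g(y+y')N_\Sigma(dy')\le C^{d/2}Hg(y)\qquad\forall~y\in\RR^d.
\end{equation}
Also, $(b(a)-z)(b(a)-z)^\top\preceq C\Sigma$, which means that $b(a)-z=\sigma(a)e$ for some $e\in\RR^m$ with $\|e\|\le\sqrt C$.

Write $\rho=\rho_1+\rho_2$, where $\rho_1,\rho_2\ge0$, the function $\rho_1$ is bounded with bounded support, and $\int\rho_2\le\varepsilon/2$. There is a constant $K$ such that $\rho_1(\cdot-e)$ is at most $K$ times the standard Gaussian density whenever $\|e\|\le\sqrt C$. By (\ref{EqGauss}),
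\[
q_a(E-y)=\int{\bf 1}_E\big(y+z+\sigma(a)(e+u)\big)\rho(u)\,du\le\frac\varepsilon2+KC^{d/2}\sum_{z'\in Z}H{\bf 1}_E(y+z').
\]
The last term does not depend on $a$. Let $E'$ be the set where it exceeds $\varepsilon/2$. The $L^2$ bound for $H$ and Chebyshev's inequality give $|E'|\le K_\varepsilon|E|$.
\end{proof}

\begin{lemma}\label{LemUAC}
Suppose that Condition (F) holds. For each $n\ge0$, $\sup_{\pi\in\Pi}\PP^\pi(X_n\in E)\to0$ as $|E|\to0$, where $E$ runs over the Borel subsets of $\RR^d$.
\end{lemma}

\begin{proof}
This is clear for $n=0,1$. Assume it for some $n\ge1$, and fix $\varepsilon>0$. By (K1) and Prokhorov's theorem, there is a ball $B$ with $\PP^\pi(X_n\in\RR^d\setminus B)\le\varepsilon$ for all $\pi$. With $E'$ from Lemma \ref{LemMax},
\[
\PP^\pi(X_{n+1}\in E)\le2\varepsilon+\PP^\pi\big(X_n\in B\cap T^{-1}(E')\big).
\]
The measure $\Gamma\mapsto|B\cap T^{-1}(\Gamma)|$ is finite and absolutely continuous. Hence $|B\cap T^{-1}(E')|\to0$ as $|E|\to0$, and the last probability tends to zero uniformly in $\pi$.
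\end{proof}

\begin{theorem}\label{ThmSuff}
Suppose that an affine-noise model is absorbing and satisfies Condition (F). Then the w-topology and the ws-topology on ${\cal D}$ coincide.
\end{theorem}

\begin{proof}
Let $g$ be a Carath\'eodory function with $|g|\le1$, and let $\eta^{\pi_k}\to\eta\in{\cal D}$ in the w-topology. As this topology is metrizable, it suffices to show that $\int g\,d\eta^{\pi_k}\to\int g\,d\eta$ along a subsequence.

By (K1), we may assume that $\gamma_n^{\pi_k}\to\gamma_n^\pi$ weakly for all $n$. Integrating nonnegative bounded continuous functions shows that $\sum_{n\le N}\gamma_n^\pi\le\eta$ for all $N$. So $\eta^\pi\le\eta$, and $\eta^\pi=\eta$ by (K2). Since the total masses converge,
\[
\lim_{k\to\infty}\sum_{n>N}\gamma_n^{\pi_k}({\bf Y}\times{\bf A})=\sum_{n>N}\gamma_n^{\pi}({\bf Y}\times{\bf A}),
\]
and this tends to zero as $N\to\infty$. It remains to prove that $\int g\,d\gamma_n^{\pi_k}\to\int g\,d\gamma_n^\pi$ for each $n$.

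The mapping $x\mapsto g(x,\cdot)$ is measurable into the separable Banach space $C({\bf A})$. By the theorems of Lusin and Tietze, for each $\delta>0$ there are an open set $E\subseteq\RR^d$ with $|E|<\delta$ and a continuous function $g'$ on ${\bf Y}\times{\bf A}$ such that $|g'|\le1$ and $g'=g$ outside $E\times{\bf A}$. Thus
\[
\limsup_{k\to\infty}\left|\int g\,d\gamma_n^{\pi_k}-\int g\,d\gamma_n^\pi\right|\le4\sup_{\pi'\in\Pi}\PP^{\pi'}(X_n\in E).
\]
By Lemma \ref{LemUAC}, the right-hand side tends to zero with $\delta$.
\end{proof}

For the next lemma we need the following form of Nikodym's theorem \cite{Nikodym:1927}, see \cite{Falconer:1986} or \cite[Chapter 11]{Mattila:2015}: there is a Borel null set ${\cal N}\subset\RR^2$ such that each $x\in\RR^2$ lies on a line $\ell_x$ with $\ell_x\setminus\{x\}\subseteq{\cal N}$.

\begin{lemma}\label{LemSweep}
Suppose that Condition (N) holds. There is a countable set ${\bf A}_0\subseteq{\bf A}$ such that, for each $\varepsilon\in(0,1)$ and each ball $B\subset\RR^d$, some open set $E\subset\RR^d$ satisfies
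\[
|E|<\varepsilon\qquad\mbox{and}\qquad\Big|\Big\{y\in B:\sup_{a\in{\bf A}_0}q_a(E-y)\le1-\varepsilon\Big\}\Big|<\varepsilon .
\]
\end{lemma}

\begin{proof}
Let ${\bf A}_0$ consist of the actions $a_j(t)$ with $j\ge1$ and rational $t\in[-j,j]$. As $b$ and $\sigma$ are bounded, there is an open ball $B'$ with $q_a(B'-y)>1-\varepsilon/2$ for all $y\in B$ and $a\in{\bf A}$. Put $\delta:=\varepsilon/(|B|+|B'|)$. Choose an open $\mathbb{Z}^2$-periodic set $O\supseteq{\cal N}$ with $|O\cap[0,1)^2|<\delta$, and consider the periodic Borel sets
\[
\Gamma_j:=\left\{x\in\RR^2:~\sup_{a\in{\bf A}_0}\Pr\left(x+L_jM(a)\binom\xi1\in O\right)>1-\frac\varepsilon2\right\}.
\]

We claim that almost every $x$ belongs to $\Gamma_j$ for all large $j$. By Fubini's theorem, almost every vertical line meets ${\cal N}$ in a set of length zero. So, for almost every $x$, the line $\ell_x$ has a finite slope $t$. The random variable $\zeta:=\omega\binom\xi1$ is almost surely nonzero, because $\omega\neq0$ and $\xi$ has a density. Take rational $t_j\in[-j,j]$ with $t_j\to t$. By (\ref{EqN}), almost surely,
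\[
x+L_jM(a_j(t_j))\binom\xi1\longrightarrow x+\zeta\binom1t\in\ell_x\setminus\{x\}\subseteq O .
\]
Since $O$ is open, the claim follows from Fatou's lemma.

We can therefore fix $j$ with $|[0,1)^2\setminus\Gamma_j|<\delta$. For $s\in[0,1)^2$, put
\[
E_s:=\left\{y\in B':s+L_j\binom y1\in O\right\},\qquad F_s:=\left\{y\in B:s+L_j\binom y0\notin\Gamma_j\right\}.
\]
By periodicity and Fubini's theorem, $\int_{[0,1)^2}(|E_s|+|F_s|)\,ds<\varepsilon$. Choose $s$ with $|E_s|+|F_s|<\varepsilon$. If $y\in B\setminus F_s$, the identity
\[
s+L_j\binom{y+b(a)+\sigma(a)\xi}{1}=s+L_j\binom y0+L_jM(a)\binom\xi1
\]
and the choice of $B'$ show that $q_a(E_s-y)>1-\varepsilon$ for some $a\in{\bf A}_0$. So $E:=E_s$ is as required.
\end{proof}

\begin{proposition}\label{PropNoOpt}
Suppose that an affine-noise model is uniformly absorbing and satisfies Condition (N). Then there is a measurable cost $c:{\bf Y}\to[0,1]$ for which no strategy is optimal.
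\end{proposition}

\begin{proof}
For $k\ge1$, let $E_k$ be given by Lemma \ref{LemSweep} with $\varepsilon=2^{-k}$ and the ball of radius $k$ about the origin. The set $E_\infty:=\limsup_kE_k$ is null. Put $c(y):=1/\max\{k:y\in E_k\}$ on $(\bigcup_kE_k)\setminus E_\infty$, $c:=1$ elsewhere in $\RR^d$, and $c(x_0):=0$. Then $c>0$ on $\RR^d$, and $c\le1/k$ on $E_k\setminus E_\infty$.

Since ${\bf A}_0$ is countable, Fubini's theorem gives, for Borel sets $E$,
\begin{equation}\label{EqNull}
|E|=0\quad\Longrightarrow\quad\sup_{a\in{\bf A}_0}q_a(E-y)=0\mbox{ for almost every }y.
\end{equation}
By the Borel--Cantelli lemma, for almost every $y$ and all large $k$ there is $a\in{\bf A}_0$ with $q_a(E_k-y)>1-2^{-k}$. Together with (\ref{EqNull}) for $E_\infty$, this yields
\begin{equation}\label{EqInf}
\inf_{a\in{\bf A}_0}\int c(y+y')\,q_a(dy')=0\quad\mbox{for almost every }y.
\end{equation}

Fix $\varepsilon>0$ and enumerate ${\bf A}_0$. Let $\psi(x)$ be the first $a\in{\bf A}_0$ with $\int c(T(x)+y')q_a(dy')<\varepsilon$, and let $\psi$ be the first element of ${\bf A}_0$ at all remaining states. By (\ref{EqInf}) and the nonsingularity of $T$, the remaining states in $\RR^d$ form a null set. Under the deterministic stationary strategy $\psi$, the law of each $X_n$ is absolutely continuous on $\RR^d$. This follows by induction from (\ref{EqNull}) and the nonsingularity of $T$. Hence
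\[
\int c\,d\eta^\psi\le\int c\,d\nu+\varepsilon\sum_{n\ge1}\PP^\psi(\tau>n)\le\int c\,d\nu+\varepsilon\sup_{\pi\in\Pi}\EE^\pi[\tau].
\]
The supremum is finite by uniform absorption, so the infimum of the total costs is at most $\int c\,d\nu$. On the other hand, $\PP^\pi(X_2\in\RR^d)>0$ for every $\pi$, because $\beta>0$. As $c>0$ on $\RR^d$, every strategy costs strictly more than $\int c\,d\nu$.
\end{proof}

We now link the two conditions. Let ${\cal O}$ be the ring of germs at $0\in\RR^k$ of real analytic functions of $\theta=(\theta_1,\dots,\theta_k)$. It is a Noetherian local ring, whose maximal ideal is denoted by $\mathfrak m$. Put $D_i:=\theta_i\,\partial/\partial\theta_i$. The next lemma is a version of the standard fact that torus-invariant modules are graded.

\begin{lemma}\label{LemGraded}
Let ${\cal E}$ be a submodule of ${\cal O}^n$ with $D_i{\cal E}\subseteq{\cal E}$ for all $i$. Then ${\cal E}$ contains every term of the Taylor series of each of its elements, and it is generated by finitely many elements of the form $\theta^\kappa v$, with $\kappa$ a multi-index and $v\in\RR^n$.
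\end{lemma}

\begin{proof}
By Krull's intersection theorem \cite[Theorem 8.10]{Matsumura:1986}, each submodule ${\cal E}'$ of ${\cal O}^n$ equals $\bigcap_N({\cal E}'+\mathfrak m^N{\cal O}^n)$. Let $f=\sum_\kappa\theta^\kappa f_\kappa\in{\cal E}$. Given $\kappa$ and $N>|\kappa|$, choose a polynomial $\chi$ that equals $1$ at $\kappa$ and $0$ at the other multi-indices of length less than $N$. As $D_i\theta^\kappa=\kappa_i\theta^\kappa$, the element $\chi(D_1,\dots,D_k)f$ of ${\cal E}$ equals $\theta^\kappa f_\kappa$ modulo $\mathfrak m^N{\cal O}^n$. Hence $\theta^\kappa f_\kappa\in{\cal E}$.

Let ${\cal E}'\subseteq{\cal E}$ be generated by all such terms. Finitely many of them suffice, since ${\cal O}$ is Noetherian. Finally, ${\cal E}\subseteq{\cal E}'+\mathfrak m^N{\cal O}^n$ for all $N$, so ${\cal E}={\cal E}'$.
\end{proof}

We also need two results going back to Hironaka, see \cite[Theorem 0.1 and Section 4]{BM:1988}.
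\begin{itemize}
\item[(H1)] A compact subanalytic set is the image of a compact real analytic manifold under an analytic mapping.
\item[(H2)] Let $f\not\equiv0$ be an analytic function on a connected real analytic manifold. There is a proper surjective analytic mapping $\varphi$ from another real analytic manifold such that, in suitable coordinates centred at any given point, $f\circ\varphi$ is a monomial times a nonvanishing analytic function.
\end{itemize}

\begin{proposition}\label{PropDich}
A subanalytic affine-noise model satisfies Condition (F) or Condition (N).
\end{proposition}

\begin{proof}
Both conditions depend only on the set $\Theta$. By (H1), we may regard $b$, $\sigma$ and $M$ as analytic functions on a compact manifold. On each of its finitely many components, let $r\ge1$ be the maximal rank of $M$, and apply (H2) to the sum $f$ of the squares of the $r\times r$ minors of $M$. This gives a new parametrization of $\Theta$ by a compact manifold $\Omega$. We show, for each point of $\Omega$, that either Condition (N) holds, or (\ref{EqF}) holds in a neighbourhood of the point with fixed $Z$, $V$ and $C$. By compactness, this proves the proposition.

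Take coordinates $\theta\in\RR^k$ centred at the point, as in (H2), and work in a sufficiently small cube about $0$. There ${\rm rank}\,M\le r$, and, since $f\ge0$, $f$ is $\theta^{2\alpha}$ times a nonvanishing function, for some multi-index $\alpha$. Every $r\times r$ minor of $M$ is $O(|\theta^\alpha|)$, and is therefore divisible by $\theta^\alpha$. At least one of the quotients is nonzero at $0$. Let $P$ be the corresponding $r\times r$ submatrix. Then $\det P$ is $\theta^\alpha$ times a nonvanishing function, and it divides all the $r\times r$ minors.

Let $M_I$ consist of the $r$ rows, and $M^J$ of the $r$ columns, of $M$ that meet $P$. By Cramer's rule, $U:=M^JP^{-1}$ and $W:=P^{-1}M_I$ extend analytically to the cube. We have
\begin{equation}\label{EqFact}
M=UM_I=UPW
\end{equation}
where $\det P\ne0$, because $M$ has rank $r$ there, and hence everywhere by continuity. The matrix $W$ contains the $r\times r$ identity matrix as a submatrix. Let $e_1,\dots,e_k$ be the coordinate vectors. There are three cases.

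\medskip\noindent\textit{Case 1: $U$ is not constant.} Then some row $U_l$ of $U$ has a nonzero derivative $u:=(\partial U_l/\partial\theta_i)(\theta^*)$ at a point $\theta^*$ with $\det P(\theta^*)\ne0$. The row vector $\omega:=uM_I(\theta^*)$ is nonzero. By (\ref{EqFact}), the $l$-th row of $M$ is $M_l=U_lM_I$. Put $\theta:=\theta^*+hte_i$. As $h\to0$, uniformly for bounded $t$,
\[
uM_I(\theta)\to\omega,\qquad\frac{M_l(\theta)-U_l(\theta^*)M_I(\theta)}{h}=\frac{U_l(\theta)-U_l(\theta^*)}{h}\,M_I(\theta)\to t\omega .
\]
The two left-hand sides are linear combinations of the rows of $M(\theta)$ with coefficients not depending on $t$. So Condition (N) holds.

\medskip\noindent\textit{Case 2: for some $i$, the matrix $G:=P^{-1}D_iP$ does not extend analytically to $0$.} The matrix $\theta^\alpha G$ is analytic, but not divisible by $\theta^\alpha$. So, for some $l$, the highest power of $\theta_l$ that divides it is $\theta_l^{\alpha_l-n}$ with $n\ge1$. Then $\theta_l^nG$ is analytic wherever the other coordinates are nonzero. Moreover, there is a point $\theta^*$, with $\theta^*_l=0$ and all other coordinates nonzero, at which
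\[
G_*:=(\theta_l^nG)(\theta^*)\ne0 .
\]
For small $h>0$, let $\theta(h,s)$ be obtained from $\theta^*+he_l$ by multiplying its $i$-th coordinate by $\exp(h^ns)$. The case $i=l$ is allowed. Along this curve, $d/ds$ acts as $h^nD_i$. In the rest of this case, limits are taken as $h\to0$ and are uniform for bounded $s$. We have $\theta(h,s)\to\theta^*$ and $\theta_l(h,s)/h\to1$, so that $h^nG(\theta(h,s))\to G_*$. The matrix
\[
\Phi_h(s):=P(\theta(h,0))^{-1}P(\theta(h,s))
\]
is the identity at $s=0$, and satisfies $\Phi_h'(s)=\Phi_h(s)\,h^nG(\theta(h,s))$. By Gronwall's inequality, $\Phi_h(s)\to e^{sG_*}$.

We claim that $G_*$ is nilpotent. The form of $\det P$ gives $\|P(\theta(h,0))^{-1}\|=O(h^{-\alpha_l})$. Consequently,
\[
\Phi_h^{(\alpha_l+1)}(s)=h^{n(\alpha_l+1)}P(\theta(h,0))^{-1}(D_i^{\alpha_l+1}P)(\theta(h,s))=O(h).
\]
By Taylor's formula, $e^{sG_*}$ is a locally uniform limit of polynomials of degree at most $\alpha_l$. It is thus such a polynomial itself, which proves the claim.

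As $G_*$ is nilpotent and nonzero, there is a row vector $u$ with $uG_*\ne0$ and $uG_*^2=0$. Put $\omega:=uG_*W(\theta^*)$, which is nonzero because $W(\theta^*)$ has rank $r$. Since $M_I=PW$,
\[
P(\theta(h,0))^{-1}M_I(\theta(h,s))\to e^{sG_*}W(\theta^*).
\]
Now $uG_*e^{sG_*}=uG_*$ and $ue^{sG_*}=u+s\,uG_*$. Hence, for each fixed $S>0$, uniformly for bounded $t$,
\[
\binom{uG_*}{S^{-1}u}P(\theta(h,0))^{-1}M_I(\theta(h,St))\to\binom{\omega}{t\omega+S^{-1}uW(\theta^*)}.
\]
Given $j$, taking first $S$ large and then $h$ small yields (\ref{EqN}). So Condition (N) holds.

\medskip\noindent\textit{Case 3: $U$ is constant, and all the matrices $G_i:=P^{-1}D_iP$ are analytic at $0$.} Let ${\cal E}:=M{\cal O}^{m+1}$ be the module generated by the columns of $M$. By (\ref{EqFact}) and the form of $W$, ${\cal E}=UP{\cal O}^r$. It is stable under each $D_i$, because
\[
D_i(UPg)=UP(G_ig+D_ig)\qquad\forall~g\in{\cal O}^r .
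\]
Let ${\cal S}:=\sigma{\cal O}^m$. By the form of $M$, ${\cal S}\times\{0\}$ is the set of elements of ${\cal E}$ whose last coordinate is zero. So ${\cal S}$ is stable under each $D_i$, too.

Put $z:=b(0)$. The last column $\binom b1$ of $M$ lies in ${\cal E}$, and so does its constant term $\binom z1$, by Lemma \ref{LemGraded}. Hence $b-z\in{\cal S}$. By the same lemma, ${\cal S}$ is generated by the columns of a matrix $R=(\theta^{\kappa^1}v_1,\dots,\theta^{\kappa^N}v_N)$, with multi-indices $\kappa^j$ and constant vectors $v_j\in\RR^d$. Thus $R=\sigma C_1$ and $(\sigma,\,b-z)=RC_2$ for some analytic matrices $C_1,C_2$. In a neighbourhood of $0$, we have $\|C_1\|^2,\|C_2\|^2\le K$ for some $K\ge1$, and so
\[
RR^\top\preceq K\sigma\sigma^\top,\qquad\sigma\sigma^\top+(b-z)(b-z)^\top\preceq KRR^\top .
\]
This is (\ref{EqF}) with $Q:=K^{-1}RR^\top=\sum_jK^{-1}\theta^{2\kappa^j}v_jv_j^\top$ and $C:=K^2$.
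\end{proof}

\begin{theorem}\label{ThmMain}
Suppose that an affine-noise model is uniformly absorbing and subanalytic. Then the following assertions are equivalent.
\begin{itemize}
\item[(a)] The w-topology and the ws-topology on ${\cal D}$ coincide.
\item[(b)] ${\cal D}$ is ws-compact.
\item[(c)] The w-topology and the s-topology on ${\cal D}|_{\bf Y}$ coincide.
\item[(d)] Every bounded Carath\'eodory cost admits an optimal strategy.
\item[(e)] Every bounded measurable cost depending only on the state admits an optimal strategy.
\item[(f)] Condition (N) fails.
\item[(g)] Condition (F) holds.
\end{itemize}
\end{theorem}

\begin{proof}
By (K1), ${\cal D}$ is w-compact, and hence so is ${\cal D}|_{\bf Y}$. This gives (a)$\Rightarrow$(b) and (c)$\Rightarrow$(e). Clearly, (b)$\Rightarrow$(d)$\Rightarrow$(e). Under (b), ${\cal D}|_{\bf Y}$ is s-compact, and a compact topology equals any coarser Hausdorff topology, so (b)$\Rightarrow$(c). Finally, (e)$\Rightarrow$(f) is Proposition \ref{PropNoOpt}, (f)$\Rightarrow$(g) is Proposition \ref{PropDich}, and (g)$\Rightarrow$(a) is Theorem \ref{ThmSuff}.
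\end{proof}

\begin{remark}
Subanalyticity was used only for (f)$\Rightarrow$(g). If $\Theta$ is semialgebraic and defined over the rationals, then Condition (N), with $j$ running over $[1,\infty)$, is a first-order sentence about the real field. By Tarski's theorem, it is then decidable whether the assertions of Theorem \ref{ThmMain} hold.
\end{remark}

\begin{remark}\label{RemMax}
Let $\xi$ be uniform on the unit ball, so that $q_a$ is an average over a translated, possibly degenerate, ellipsoid, and let $\Theta$ be compact and subanalytic. If Condition (F) holds, the maximal operator $g\mapsto\sup_a\int|g(\cdot+y')|q_a(dy')$ is bounded on $L^p(\RR^d)$ for every $p>1$, by the proof of Lemma \ref{LemMax} with $\rho_2=0$. Otherwise it is unbounded for every $p<\infty$, by Proposition \ref{PropDich} and Lemma \ref{LemSweep}.
\end{remark}

\subsection{Examples}
In the examples, $\beta\in(0,1)$ is constant, so the models are uniformly absorbing. The data that are not specified are arbitrary, subject to Definition \ref{DefAffine}.

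\subsubsection{On Condition (F)}
The first example describes actuators with random gains. It contains the gambling model of the introduction. The second shows that the criterion depends on the rates of degeneration, even when only one action is degenerate.

\begin{example}\label{ExGain}
Let ${\bf A}=[-1,1]^k$ and $b=0$, and let $B$ be a nonzero $d\times k$ matrix with columns $B_1,\dots,B_k$. Consider
\begin{itemize}
\item[(i)] separate gains: $m=k$ and $\sigma(a)\xi=\sum_ia_i\xi_iB_i$;
\item[(ii)] a common gain: $m=1$ and $\sigma(a)\xi=\xi\sum_ia_iB_i$.
\end{itemize}
\end{example}

\begin{example}\label{ExPower}
Let ${\bf A}=[0,1]$, and let $k,l\ge1$ be integers. Consider
\[
\mbox{(i)}~~d=m=1,~~b(a)=a^k,~~\sigma(a)=a^l;\qquad\quad\mbox{(ii)}~~d=m=2,~~b=0,~~\sigma(a)=\begin{pmatrix}1&0\\a^k&a^l\end{pmatrix}.
\]
\end{example}

\begin{proposition}
The four models above are subanalytic and violate Condition (S). Moreover:
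\begin{itemize}
\item[(a)] The assertions of Theorem \ref{ThmMain} always hold in Example \ref{ExGain}(i). They hold in Example \ref{ExGain}(ii) if and only if $B$ has rank one.
\item[(b)] In either model of Example \ref{ExPower}, they hold if and only if $l\le k$.
\item[(c)] In Example \ref{ExPower}, all measures in ${\cal D}|_{\bf Y}$ are absolutely continuous on $\RR^d$, also when $l>k$.
\end{itemize}
\end{proposition}

\begin{proof}
The coefficients are polynomial, and the rank of $\sigma$ is not locally constant at $a=0$. So Condition (S) fails, by Remark \ref{RemAff}.

(a) In (i), $\sigma(a)\sigma(a)^\top=\sum_ia_i^2B_iB_i^\top$. In (ii), if the range of $B$ is spanned by $v$, then $\sigma(a)\sigma(a)^\top$ is a multiple of $vv^\top$. In both cases Condition (F) holds with $Z=\{0\}$. If $B$ has rank at least two in (ii), there are infinitely many lines ${\rm Aff}(a)$, and Condition (F) fails by Remark \ref{RemAff}.

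(b) Let $l\le k$. In (i), $b^2\le\sigma^2$. In (ii), $\sigma(a)={\rm diag}(1,a^l)\left(\begin{smallmatrix}1&0\\a^{k-l}&1\end{smallmatrix}\right)$, where the second factor and its inverse are bounded. So Condition (F) holds with $Z=\{0\}$ and $V$ the coordinate vectors.

Let $l>k$, and put $\kappa:=(k+l)/2$. For bounded $t$ and small $h>0$, define $a$ by $a^k=h^k+th^\kappa$. Then $a^lh^{-\kappa}\to0$ as $h\to0$. In (i) and (ii), respectively, take
\[
L=\begin{pmatrix}0&1\\h^{-\kappa}&-h^{k-\kappa}\end{pmatrix},\qquad L=\begin{pmatrix}1&0&0\\-h^{k-\kappa}&h^{-\kappa}&0\end{pmatrix}.
\]
Then $LM(a)\to\binom{\omega}{t\omega}$ uniformly for bounded $t$, with $\omega=(0,1)$ and $\omega=(1,0,0)$, respectively. So Condition (N) holds.

(c) Let $E$ be a Borel null set. Then $q_a(E-y)=0$ for all $y$ if $a>0$, and $q_0(E-y)=0$ for almost every $y$. As $T$ is nonsingular, induction shows that each $X_n$ avoids each null set almost surely, under every strategy.
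\end{proof}

The threshold in Example \ref{ExPower}(i) mirrors the classical difference between nontangential and tangential approach regions, see \cite{NagelStein:1984}. The one in (ii) matches a result of Gauvan on planar rectangles, see \cite[Theorem 4]{Gauvan:2022}.

\subsubsection{On the role of the assumptions in Theorem \ref{ThmMain}}
The last example shows that infinite differentiability of the coefficients cannot replace subanalyticity.

\begin{example}\label{ExSmooth}
Let $d=2$, $m=1$, ${\bf A}=[0,1]$ and $b=0$, and let $\xi$ be uniform on $[-1,1]$. For $k\ge1$, let $\chi_k\not\equiv0$ be a smooth function supported in $(\frac1{k+1},\frac1k)$, with $C^k$-norm at most $2^{-k}$. Put $\sigma(a):=\sum_k\chi_k(a)(1,2^{-k})^\top$.
\end{example}

\begin{proposition}
In Example \ref{ExSmooth}, $\sigma$ is infinitely differentiable and assertions (a)--(f) of Theorem \ref{ThmMain} hold, but Condition (F) fails.
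\end{proposition}

\begin{proof}
The series converges in every $C^k$-norm. There are infinitely many lines ${\rm Aff}(a)$, so Condition (F) fails. Each $q_a$ is $\delta_0$ or the uniform law on a centred segment in one of the directions $(1,2^{-k})$. The maximal operator over all such segments is bounded on $L^2(\RR^2)$, by the theorem of Nagel, Stein and Wainger \cite{NSW:1978}. So the conclusion of Lemma \ref{LemMax} holds. Lemma \ref{LemUAC} and Theorem \ref{ThmSuff} use Condition (F) only through this conclusion. Hence (a) holds, and (b)--(f) follow as in the proof of Theorem \ref{ThmMain}.
\end{proof}

The two densities cannot be dispensed with either. Take $d=m=1$, ${\bf A}=[0,1]$, $T(x)=x$, $b=0$ and $\sigma(a)=a$, which satisfy Condition (F). If $\nu=\delta_0$ and $\xi$ is Gaussian, the occupation measure of the constant action $a$ is w-continuous in $a$. But it gives the state $0$ mass $1$ for $a>0$, and mass $1/(1-\beta)$ for $a=0$. If instead $\nu$ has a density and $\xi\equiv1$, the kernel is that of the affine-noise model with $b(a)=a$ and $\sigma=0$, which violates Condition (F). In both cases the two topologies differ.

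\section{Conclusion}\label{SecConc}
For uniformly absorbing subanalytic affine-noise models, we determined exactly when the w- and ws-topologies agree on the occupation measures, and thereby when all bounded measurable state costs admit optimal strategies. Condition (S) forces the noise to have locally constant rank. The exact condition allows the noise to collapse, provided that it does so along finitely many fixed directions and the drift collapses at least as fast.

The proof of Theorem \ref{ThmSuff} remains valid if $b$ and $\sigma$ depend continuously on both the state and the action, as long as (\ref{EqF}) holds for all state-action pairs with the same $Z$, $V$ and $C$. We have not obtained a necessary condition for such models, nor for models that are absorbing but not uniformly absorbing. Example \ref{ExSmooth} shows that a criterion for general continuous coefficients would have to allow infinite lacunary sets of directions.

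\end{document}
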